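# Local measurements in the quantum learning of coherent states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrimination of the vacuum from a coherent state whose amplitude is specified only through a large training set. Sentís, Guţă and Adesso showed that a joint measurement of training set and signal has a smaller excess risk than Gaussian estimation followed by discrimination, and conjectured that it beats every local strategy. We prove this conjecture for all measurements with positive partial transpose, and compute the gap exactly. We then show that the local strategies are themselves inequivalent. Gaussian estimation is optimal when classical information flows only from the training set to the signal, but an explicit two-way protocol does strictly better. Separable measurements, in turn, strictly outperform two-way protocols with any number of rounds. All these separations hold at every nonzero amplitude. We obtain the one-way and separable risks in closed form, and we bound the distance between the two-way and separable risks from both sides, sharply in the limits of weak and of strong signals.

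## 1. Introduction

A quantum classifier learns its task from copies of the states that it must later identify. It can measure these copies in advance and keep a classical record, or it can store them and measure them together with the test system. The comparison between the two designs has been studied in detail for qubits [1–3]. It is also relevant to quantum reading [4], where a bit is retrieved by shining light on a memory cell that is either transparent or reflective.

Sentís, Guţă and Adesso [5] formulated the reading problem for a laser with uncertain amplitude $\alpha$, localised around a known value $\alpha_0$. The receiver gets a signal that is $|0\rangle$ or $|\alpha\rangle$ with equal probabilities, together with the training set $|\alpha\rangle^{\otimes n}$. Its performance is measured by the *excess risk*, the coefficient of $1/n$ in the additional error probability caused by not knowing $\alpha$. They computed the optimal collective risk and found it smaller than that of any estimate-and-discriminate (E&D) strategy with Gaussian estimation. On the evidence of a model with two possible amplitudes, they conjectured that the advantage holds against all local strategies. Zoratti et al. [6] recall this conjecture and study collective bounds and practical receivers for the related pair $|\pm\alpha\rangle$. We know of no earlier proof.

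There are several notions of a local strategy. An E&D strategy sends one classical message from the training set to the signal. General local operations and classical communication (LOCC) allow messages in both directions. LOCC is contained in the class of separable measurements, which is contained in the class with positive partial transpose (PPT) [7]. Separations between such classes are known for particular finite-dimensional ensembles [8–10].

We address three questions. (i) Can any PPT measurement attain the collective risk? (ii) Does non-Gaussian estimation help? (iii) Is E&D the best use of classical communication? To state the answers, let

$$
s=\sqrt{1-e^{-|\alpha_0|^2}},\qquad h=\frac{|\alpha_0|^2}{e^{|\alpha_0|^2}-1},\qquad K=\frac{h}{16s},\qquad D=\frac{(1-s)(1-h)}{4s}.
$$

In this notation the collective risk of [5] is $R^{\rm opt}=K(1+s^2)$.

**Theorem.** *For every $\alpha_0\neq0$, with arbitrary measurements allowed within each class,*

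$$
R^{\rm PPT}=R^{\rm sep}=K(1+s)^2=R^{\rm opt}+\frac{|\alpha_0|^2}{8(e^{|\alpha_0|^2}-1)},\tag{1}
$$

$$
R^{\rm E\&D}=\tfrac14\Big(\sqrt{D+4Ks^2}+\sqrt{D+4K}\Big)^2>R^{\rm sep}+D,\tag{2}
$$

$$
R^{\rm sep}+\tfrac12D\;\le\; R^{\rm LOCC}\;\le\; R^{\rm sep}+\lambda D.\tag{3}
$$

*The function $\lambda$, given in Eq. (16), is smaller than $9/10$ and tends to $1/2$ both as $|\alpha_0|\to0$ and as $|\alpha_0|\to\infty$. In particular,*

$$
R^{\rm opt}<R^{\rm PPT}=R^{\rm sep}<R^{\rm LOCC}<R^{\rm E\&D}.
$$

Section 2 defines the risks, reduces them to a quadratic cost, and recovers the collective value of [5]. Sections 3, 4 and 5 establish Eqs. (1), (2) and (3). We discuss the results in Section 6. The longer derivations are in the Appendices.

## 2. Collective strategy

We use the model of [5] and its shorthand $[\psi]=|\psi\rangle\langle\psi|$. The amplitude is $\alpha=\alpha_0+u/\sqrt n$, where $u\in\mathbb C$ has density $e^{-|u|^2/\mu^2}/(\pi\mu^2)$. The average over $u$ is written $\mathbb E_u$. After a phase rotation, $\alpha_0>0$. Beam splitters and a displacement reversibly convert the training set into one mode in the coherent state $|u\rangle$. We give this mode to Alice and the signal to Bob.

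A strategy is a measurement $M=\{M_+,M_-\}$, where $+$ announces $|\alpha\rangle$ and $-$ announces the vacuum. Besides unrestricted measurements, we consider four classes.

- **E&D:** $M_\pm=\sum_kA_k\otimes B_{k,\pm}$, where $\{A_k\}$ and each $\{B_{k,+},B_{k,-}\}$ are arbitrary measurements.
- **LOCC:** Alice and Bob measure in turn and exchange their outcomes. The number of rounds is arbitrary and may grow with $n$.
- **Separable:** both $M_\pm$ are sums of positive product operators.
- **PPT:** both $M_\pm$ remain positive under transposition of the signal.

Each class includes its weak limits. The error probability is weakly continuous in $M$, so lower bounds need only be proved for finite sums and finite protocols. The continuous-outcome strategies used below are limits of finite ones, obtained by binning the outcomes.

Let $P_{\rm e}(M)$ be the average error probability, and let $P_{\rm e}^*$ be the average Helstrom error [11] for known $\alpha$. The excess risk of a class $\mathcal C$ is

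$$
R^{\mathcal C}=\lim_{\mu\to\infty}\lim_{n\to\infty}\ \inf_{M\in\mathcal C}\ n\,\big(P_{\rm e}(M)-P_{\rm e}^*\big).\tag{4}
$$

All lower bounds are proved for lower limits, and all upper bounds for upper limits. Eq. (3) is to be read in this sense.

Write $[\alpha]-[0]=s_\alpha([\psi_+]-[\psi_-])$, with $s_\alpha=(1-e^{-|\alpha|^2})^{1/2}$ and orthonormal $\psi_\pm$. Since $P_{\rm e}^*=\mathbb E_u(1-s_\alpha)/2$, we have

$$
P_{\rm e}(M)-P_{\rm e}^*=\mathbb E_u\,\frac{s_\alpha}{2}\Big(\langle u,\psi_-|M_+|u,\psi_-\rangle+\langle u,\psi_+|M_-|u,\psi_+\rangle\Big).\tag{5}
$$

This is the usual reduction to the positive and negative parts of the Helstrom operator (see, e.g., [10]). To expand it, set

$$
\kappa=\frac{\sqrt h}{2s},\qquad p=\frac{\kappa(1-s)}2,\qquad q=\frac{\kappa(1+s)}2,\qquad c_\pm=\sqrt{\frac{(1\pm s)(1-h)}{2s^2}},
$$

$$
\ell(u)=qu^*-pu=\kappa\,(s\,{\rm Re}\,u-i\,{\rm Im}\,u).
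$$

Appendix A constructs orthonormal vectors $e_+,e_0,e_-$ for which $\sqrt n\,\psi_\pm$ is approximated by $f_\pm(u)=\sqrt n\,e_\pm+g_\pm(u)$, where

$$
g_-(u)=\ell(u)\,e_++c_-u\,e_0,\qquad g_+(u)=-\ell(u)^*e_--c_+u\,e_0.\tag{6}
$$

Define the *cost*

$$
C(M)=\mathbb E_u\Big(\langle u,f_-|M_+|u,f_-\rangle+\langle u,f_+|M_-|u,f_+\rangle\Big).\tag{7}
$$

**Lemma 1.** *Fix $\mu$ and a sequence of measurements. If either $n(P_{\rm e}-P_{\rm e}^*)$ or $\frac s2C(M)$ is bounded, then their difference tends to zero, and*

$$
\mathbb E_u\Big(\langle u,e_-|M_+|u,e_-\rangle+\langle u,e_+|M_-|u,e_+\rangle\Big)=O(1/n).\tag{8}
$$

The proof is in Appendix A. It therefore suffices to minimise $C$, and in lower bounds we may assume that $C$ is bounded. The identities $s\kappa^2=4K$ and $sc_-^2/2=D$ convert costs into risks.

We may also restrict the signal to $\mathcal K={\rm span}\{e_+,e_0,e_-\}$. Compression to $\mathcal K$ preserves the cost and each class. Conversely, a strategy on $\mathcal K$ is extended by letting Bob first apply a channel onto $\mathcal K$ that fixes the states of $\mathcal K$.

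Let $\bar M_\pm=\mathbb E_u\langle u|M_\pm|u\rangle$. These operators on $\mathcal K$ lie between $0$ and $1$, so Eq. (8) gives $\|\bar M_\pm e_\mp\|^2=O(1/n)$. Hence, for some $t=t_n\in[0,1]$,

$$
\bar M_+=[e_+]+t[e_0]+o(1),\qquad \bar M_-=[e_-]+(1-t)[e_0]+o(1).\tag{9}
$$

The quantum noise of the training set enters through a Bayesian form of the right-logarithmic-derivative bound of Yuen and Lax [12] (see also [13]). Put $\eta=\mu^2/(1+\mu^2)$ and $\rho=\mathbb E_u[u]=(1-\eta)\eta^{\hat a^\dagger\hat a}$.

**Lemma 2.** *For any vectors $x_0,x_1,x_2$,*

$$
\mathbb E_u\,[u]\otimes[x_0+ux_1+u^*x_2]\ \ge\ \eta\,\rho\otimes[x_2].\tag{10}
$$

*Consequently, for bounded $A\ge0$ and $z,\beta,\gamma\in\mathbb C$,*

$$
\mathbb E_u\,\langle u|A|u\rangle\,|z+\beta u+\gamma u^*|^2\ \ge\ \eta\,\max\{|\beta|^2,|\gamma|^2\}\ \mathbb E_u\langle u|A|u\rangle.\tag{11}
$$

*Proof.* Let $Z=1\otimes|x_0\rangle+\hat a\otimes|x_1\rangle+\eta\,\hat a^\dagger\otimes|x_2\rangle$. We have $\mathbb E_u\,u^ku^{*l}[u]=\hat a^k\rho\,\hat a^{\dagger l}$, $\rho\hat a^\dagger=\eta\hat a^\dagger\rho$, and $\hat a\rho\hat a^\dagger-\eta^2\hat a^\dagger\rho\hat a=\eta\rho$. The left side of (10) thus equals $Z\rho Z^\dagger+\eta\rho\otimes[x_2]$. For (11), apply the scalar case to the affine function and to its complex conjugate. ∎

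Generalised heterodyne measurements attain this bound as $\eta\to1$ [13]. They have elements $\pi^{-1}\hat D(v)\sigma\hat D(v)^\dagger d^2v$, where $\hat D$ is the displacement operator and $\sigma$ is a centred Gaussian state. For any $r_1,r_2>0$ with $r_1r_2\ge1$, one can choose $\sigma$ so that the real and imaginary parts of $v-u$ are independent centred Gaussians with variances $(1+r_1)/4$ and $(1+r_2)/4$.

For $L(u)=\beta u+\gamma u^*$ with real coefficients and $|\beta|<\gamma$, we call the choice $r_1=1/r_2=(\gamma-\beta)/(\gamma+\beta)$ *matched to $L$*. It gives

$$
\mathbb E\,|L(v-u)|^2=\gamma^2.\tag{12}
$$

### Excess risk

The coefficients of $u^*$ in $f_-$ and $f_+$ are $qe_+$ and $pe_-$. Eqs. (9) and (10) therefore give $C\ge\eta(q^2+p^2)-o(1)$ for every measurement. Appendix B shows that $q^2+p^2$ is attainable. This recovers the result of [5]:

$$
R^{\rm opt}=\tfrac s2(p^2+q^2)=K(1+s^2).
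$$

## 3. Separable strategies

For a PPT measurement, we can transpose the signal before applying Lemma 2. Partial transposition was used in a similar spirit by Namiki [14] to bound measure-and-prepare fidelities for coherent states.

Take the transposition in the basis $e_+,e_0,e_-$. The second term of (7) is unchanged if we replace $M_-$ by its partial transpose, which is positive, and $f_+$ by its complex conjugate. In the conjugated vector, the coefficient of $u^*$ is the real vector $-(qe_-+c_+e_0)$. Hence

$$
C\ \ge\ \eta\,q^2\langle e_+|\bar M_+|e_+\rangle+\eta\,\langle qe_-+c_+e_0|\bar M_-|qe_-+c_+e_0\rangle\ \ge\ 2\eta q^2-o(1).\tag{13}
$$

To attain this bound, the component $c_-u\,e_0$ of $g_-$ must cost nothing. This is possible because (12) does not depend on the smaller of the two coefficients. For $j=\pm1$, define

$$
y_j=\frac{e_++je_0}{\sqrt2},\qquad L_j(u)=\langle y_j|g_-(u)\rangle=\frac{qu^*-(p-jc_-)u}{\sqrt2}.
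$$

The inequality $x\coth x>1$ gives $1-h<\alpha_0^2/2$. Together with $h=\alpha_0^2(1-s^2)/s^2$, this yields

$$
c_-^2<\frac{h}{4(1+s)}<\frac h4=(q-p)^2.
$$

Thus $|p-jc_-|<q$, and each $L_j$ has a matched measurement $E_j$, with mean square error $q^2/2$. Let $E_0$ be matched to $L_0=\ell$, with mean square error $q^2$.

Let $P$ project onto the Fock states below a cut-off, and consider the separable operators

$$
\begin{aligned}
N_+&=\sum_{j=\pm1}\int PE_j(dv)P\otimes\big[y_j-n^{-1/2}L_j(v)^*e_-\big],\\
N_-&=\int PE_0(dv)P\otimes\big[e_-+n^{-1/2}g_-(v)\big].
\end{aligned}\tag{14}
$$

The three heterodyne measurements have the same first moment, $\int v\,PE_j(dv)P=P\hat aP$. Since $\sum_{j=\pm1}L_j(v)y_j=g_-(v)$, the terms of order $n^{-1/2}$ cancel in $N_++N_-$. Appendix B completes these operators to an exactly normalised separable measurement. Its cost tends to $q^2/2+q^2/2+q^2$ when first $n$ and then the cut-off go to infinity.

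### Excess risk

Separable measurements are PPT. The construction and Eq. (13) therefore give

$$
R^{\rm PPT}=R^{\rm sep}=sq^2=K(1+s)^2=R^{\rm opt}+h/8.
$$

This is Eq. (1), and it proves the conjecture of [5].

## 4. Estimate & Discriminate strategy

Let Alice perform any measurement, with outcome $k$, and put $\tilde u=u-\mathbb E[u|k]$. We have $f_\pm(u)=f_\pm(\mathbb E[u|k])+g_\pm(\tilde u)$. The cross terms in the cost average to zero, so

$$
C\ \ge\ \mathbb E\Big(\langle g_-(\tilde u)|B_{k,+}|g_-(\tilde u)\rangle+\langle g_+(\tilde u)|B_{k,-}|g_+(\tilde u)\rangle\Big).
$$

By (8), $B_{k,+}$ differs from an operator $[e_+]+t_k[e_0]$, with $t_k\in[0,1]$, by a term of mean square norm $O(1/n)$. Since $\mathbb E|\tilde u|^4\le16\,\mathbb E|u|^4$, the Cauchy–Schwarz inequality shows that this term contributes $o(1)$. Using $c_+>c_-$, we obtain

$$
C\ \ge\ \mathbb E\big(2|\ell(\tilde u)|^2+c_-^2|\tilde u|^2\big)-o(1)=\mathbb E|L(\tilde u)|^2-o(1),
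$$

where

$$
L(u)=l_1\,{\rm Re}\,u-i\,l_2\,{\rm Im}\,u,\qquad l_1=\sqrt{c_-^2+2\kappa^2s^2},\qquad l_2=\sqrt{c_-^2+2\kappa^2}.
$$

Applying (11) to each $A_k$ gives $C\ge\eta(l_1+l_2)^2/4-o(1)$.

For the converse, Eq. (6) allows us to choose an anti-Hermitian operator $J(v)$ on $\mathcal K$, real-linear in $v$, with $J(v)e_\pm=g_\pm(v)$. The unitary $U(v)=e^{-J(v)/\sqrt n}$ recentres the problem:

$$
U(v)f_\pm(u)=f_\pm(u-v)+O\big(n^{-1/2}(|u|+|v|)^2\big).\tag{15}
$$

Alice performs the measurement matched to $L$. Bob applies $U(v)$ and measures $\Pi_+=[e_+]+[e_0]$, $\Pi_-=[e_-]$. The limiting cost is $\mathbb E|L(u-v)|^2=(l_1+l_2)^2/4$.

### Excess risk

Multiplication by $s/2$ gives the equality in (2). Since the optimal estimation is Gaussian, the Gaussian optimum studied in [5] cannot be improved within the E&D class. For the strict inequality, write

$$
R^{\rm E\&D}=K(1+s^2)+\tfrac12D+\tfrac12\sqrt{(D+4Ks)^2+4KD(1-s)^2}\ >\ K(1+s)^2+D.
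$$

## 5. Two-way strategies

With two-way communication, Alice can postpone her choice of squeezing until Bob has made a partial measurement. Protocols in which one party measures weakly and later completes the measurement were used for finite-dimensional discrimination in [9, 10]. Define

$$
\theta=\frac{s}{\alpha_0}\sqrt{\frac{1-h}{1+3s^2}},\qquad
\lambda=\frac{(1+s)(1+s^2)}{4(1+3s^2)}\left(2+\frac{\theta s}{s-\theta}+\frac{\theta}{1-\theta s}\right).\tag{16}
$$

The bound $1-h<\alpha_0^2/2$ implies $\theta<s/\sqrt{2+6s^2}<s$. For $j=\pm1$, set

$$
\ell_j(u)=\ell(u)+j\theta(qu+pu^*)=\kappa\big((s+j\theta)\,{\rm Re}\,u-i(1-j\theta s)\,{\rm Im}\,u\big).
$$

Finally, let $d_\pm=\big((1\pm s)^3/(2+6s^2)\big)^{1/2}$, so that $d_+^2+d_-^2=1$. The protocol has four steps.

1. Alice makes a noisy heterodyne measurement, with
$$
r_1=\frac{1+\theta s}{s-\theta},\qquad r_2=\frac{s+\theta}{1-\theta s}.\tag{17}
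$$
She keeps the post-measurement state and sends the outcome $v$.

2. Bob applies $U(v)$, followed by the instrument with Kraus operators
$$
V_j=\tfrac1{\sqrt2}\big(|e_+\rangle\langle e_++jd_+e_0|+|e_-\rangle\langle e_-+jd_-e_0|\big),\qquad j=\pm1.
$$
These satisfy $\sum_jV_j^\dagger V_j=1$. He sends $j$.

3. Alice measures again and obtains an outcome $v'$ that has the statistics of the heterodyne measurement matched to $\ell_j$. She sends $\zeta=\ell_j(v'-v)$.

4. Bob measures along the orthogonal vectors $e_+-n^{-1/2}\zeta^*e_-$ and $e_-+n^{-1/2}\zeta e_+$. He announces $+$ or $-$, respectively.

Appendix C shows that step 3 can be carried out for either value of $j$, and that the limiting cost is $2q^2+\lambda c_-^2$.

In the other direction, Appendix D proves that every sequence of LOCC protocols satisfies

$$
C\ \ge\ \eta\big(2q^2+\tfrac12c_-^2\big)-o(1).\tag{18}
$$

The proof follows two quantities along the protocol: the bias between the two Helstrom vectors, and the overlap that Bob's measurements create between them. Both are martingales. We record them each time the bias reaches a new level of a fine ladder from $0$ to $1$. The increments of the overlap are orthogonal, so Lemma 2 can be applied to each of them separately. This gives more than a single application to the final outcome, which is all that a separable measurement has to respect.

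### Excess risk

Multiplying the two bounds by $s/2$ gives Eq. (3). It remains to estimate $\lambda$. We have

$$
\frac{(1+s)(1+s^2)}{1+3s^2}=1+\frac{s(1-s)^2}{1+3s^2}\le\frac{31}{27},\qquad \frac s\theta>\sqrt{2+6s^2}\ge1+\sqrt3\,s,\qquad \theta<\frac1{\sqrt8}.
$$

Therefore

$$
\lambda<\frac{31}{108}\left(2+\frac1{\sqrt3}+\frac1{\sqrt8-1}\right)<\frac9{10}.
$$

As $\alpha_0\to0$, we have $s\to0$ with $\theta<s/\sqrt2$. As $\alpha_0\to\infty$, we have $s\to1$ and $\theta\to0$. In both cases $\lambda\to1/2$. This completes the proof of the Theorem.

## 6. Discussion

The advantage of collective measurements in this reading problem survives non-Gaussian detection, unlimited classical communication, and the relaxation to PPT measurements. Estimating first and discriminating afterwards is also suboptimal among local strategies: one bit sent back from the signal to the training set lowers the risk. The table gives some rounded values.

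| $\alpha_0$ | $R^{\rm opt}$ | $R^{\rm sep}=R^{\rm PPT}$ | bounds on $R^{\rm LOCC}$ | $R^{\rm E\&D}$ |
|---|---|---|---|---|
| 0.5 | 0.143 | 0.253 | 0.270 to 0.279 | 0.291 |
| 1.0 | 0.0747 | 0.147 | 0.161 to 0.167 | 0.175 |
| 1.5 | 0.0332 | 0.0663 | 0.0716 to 0.0737 | 0.0769 |

For weak signals, the Theorem gives

$$
R^{\rm sep}-R^{\rm opt}=\frac18+O(\alpha_0^2),\qquad R^{\rm LOCC}-R^{\rm opt}=\frac18+\frac{\alpha_0}{16}+O(\alpha_0^2),\qquad R^{\rm E\&D}-R^{\rm opt}\to\frac{\sqrt6}{16}.
$$

For strong signals all the risks vanish, and each local risk is asymptotically twice the collective one.

We have not determined the exact two-way risk at intermediate amplitudes. The bounds in the table differ by less than 4%, but we do not claim that the protocol of Section 5 is optimal. Whether a bounded number of rounds suffices remains open.

## Appendix A. Expansion of the error probability

Write $|\alpha\rangle=\cos\vartheta\,|0\rangle+\sin\vartheta\,\phi$. Here $\sin\vartheta=s_\alpha$, and $\phi$ is the normalisation of $\sum_{k\ge1}\alpha^k|k\rangle/\sqrt{k!}$. With $\chi=\vartheta/2+\pi/4$,

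$$
\psi_+=\cos\chi\,|0\rangle+\sin\chi\,\phi,\qquad \psi_-=\sin\chi\,|0\rangle-\cos\chi\,\phi.
$$

Let $e_\pm$ be these vectors at $\alpha_0$, where $\sin^2\chi=(1+s)/2$. At this point the photon number of $\phi$ has mean $\alpha_0^2/s^2$ and variance $\alpha_0^2(1-h)/s^2$. The equation

$$
\big(\hat a^\dagger\hat a-\alpha_0^2/s^2\big)\phi=-\frac{\alpha_0\sqrt{1-h}}{s}\,e_0
$$

therefore defines a unit vector $e_0$ orthogonal to $e_\pm$. Differentiating at $\alpha_0$ gives

$$
d\chi=\kappa s\,{\rm Re}\,d\alpha,\qquad d\phi=-\frac{\sqrt{1-h}}{s}\,d\alpha\;e_0+\frac{i\alpha_0}{s^2}\,({\rm Im}\,d\alpha)\,\phi.
$$

Since $\alpha_0\sin\chi\cos\chi/s^2=\kappa$, it follows that

$$
\langle e_+|d\psi_-\rangle=\ell(d\alpha),\qquad \langle e_-|d\psi_+\rangle=-\ell(d\alpha)^*,\qquad \langle e_0|d\psi_\pm\rangle=\mp c_\pm\,d\alpha.
$$

The components $\langle e_\pm|d\psi_\pm\rangle$ are imaginary and can be removed by smooth phase factors. With this choice of phases, $\sqrt n\,\psi_\pm=f_\pm(u)+O(|u|^2/\sqrt n)$ for $\alpha$ near $\alpha_0$.

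*Proof of Lemma 1.* For a pair $x=(x_+,x_-)$ of vector-valued functions of $u$, let $\|x\|_M^2$ be the expression (7) with $x_\pm$ in place of $f_\pm$. This defines a seminorm with $\|x\|_M^2\le\mathbb E_u(\|x_+\|^2+\|x_-\|^2)$. By (5),

$$
n(P_{\rm e}-P_{\rm e}^*)=\tfrac12\|\sqrt{ns_\alpha}\,\psi\|_M^2,\qquad C=\|f\|_M^2.
$$

The region $|u|>n^{1/8}$ contributes $o(1)$ to both quantities, uniformly in $M$, because the prior has Gaussian tails. On its complement, $s_\alpha/s\to1$ and $\sqrt n\,\psi_\pm-f_\pm\to0$ uniformly. The first claim now follows from the triangle inequality. Eq. (8) follows from $\sqrt n\,\|e\|_M\le\|f\|_M+\|g\|_M$. ∎

## Appendix B. Optimal collective and separable measurements

**Collective measurement.** Put $\hat a_P=P\hat aP$, $\hat L=q\hat a_P^\dagger-p\hat a_P$, and

$$
H=\hat L\otimes|e_+\rangle\langle e_-|+c_-\hat a_P\otimes|e_0\rangle\langle e_-|.
$$

Apply the unitary $e^{-(H-H^\dagger)/\sqrt n}$ and measure $1\otimes\Pi_\pm$. As $n\to\infty$, the cost tends to

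$$
\mathbb E_u\Big(\big\|(\ell(u)-\hat L)|u\rangle\big\|^2+c_-^2\big\|(u-\hat a_P)|u\rangle\big\|^2+\big\|(\ell(u)^*-\hat L^\dagger)|u\rangle\big\|^2\Big).
$$

As the cut-off is removed, the three terms tend to $q^2$, $0$ and $p^2$, by dominated convergence.

**Separable measurement.** The operators (14) satisfy $N_++N_-=P\otimes1+(Q_++Q_-)/n$, where

$$
Q_+=\int PE_0(dv)P\otimes[g_-(v)],\qquad Q_-=\sum_{j=\pm1}\int|L_j(v)|^2\,PE_j(dv)P\otimes\Pi_-.
$$

For a large enough constant $\Lambda$, independent of $n$, both operators $Y_\pm=\Lambda P\otimes\Pi_\pm-Q_\pm$ are separable. This is immediate for $Y_-$. For $Y_+$, note that $g_-(v)$ lies in the range of $\Pi_+$, and write

$$
Y_+=\int PE_0(dv)P\otimes\big(\|g_-(v)\|^2\Pi_+-[g_-(v)]\big)+\Big(\Lambda P-\int\|g_-(v)\|^2PE_0(dv)P\Big)\otimes\Pi_+.
$$

Hence

$$
M_\pm=\frac{N_\pm+Y_\pm/n}{1+\Lambda/n}+(1-P)\otimes\Pi_\pm
$$

are separable and sum to the identity.

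Since $\|\Pi_\pm f_\mp(u)\|=O(|u|)$, the terms $Y_\pm/n$ contribute $O(1/n)$ to the cost. For the same reason, the contribution of the terms with $1-P$ is independent of $n$ and vanishes as the cut-off is removed. For $N_\pm$, the relevant amplitudes are

$$
\langle y_j-n^{-1/2}L_j(v)^*e_-|f_-(u)\rangle=L_j(u-v),
$$

$$
\langle e_-+n^{-1/2}g_-(v)|f_+(u)\rangle=-\ell(u-v)^*-n^{-1/2}c_+c_-v^*u.
$$

Their contribution therefore tends to

$$
\sum_{j=0,\pm1}\mathbb E_u\int|L_j(u-v)|^2\,\langle u|PE_j(dv)P|u\rangle.
$$

Each form $\int|v|^2E_j(dv)$ is bounded by a multiple of $\hat a^\dagger\hat a+1$. We can thus remove the cut-off by dominated convergence, and (12) gives the limit $2q^2$.

## Appendix C. Cost of the two-way protocol

We first construct Alice's measurements. Let $\sigma$ be the Gaussian state defining the measurement (17), and let $\sigma_j$ define the measurement matched to $\ell_j$. The parameters of the latter are $(1-j\theta s)/(s+j\theta)$ and its inverse. They are at most $r_1$ and $r_2$, respectively. Thus

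$$
\sigma=\int\hat D(z)\sigma_j\hat D(z)^\dagger\,\nu_j(dz)
$$

for a centred, possibly degenerate, Gaussian distribution $\nu_j$. Since $r_1r_2>1$, the state $\sigma$ is faithful. There is therefore a measurement $F_j$ with

$$
\sigma^{1/2}F_j(dz)\,\sigma^{1/2}=\hat D(z)\sigma_j\hat D(z)^\dagger\,\nu_j(dz).
$$

In step 1, Alice uses the Kraus operators $\pi^{-1/2}\sigma^{1/2}\hat D(v)^\dagger$. In step 3, she measures $F_j$ and sets $v'=v+z$. The joint measurement has elements $\pi^{-1}\hat D(v')\sigma_j\hat D(v')^\dagger\,d^2v'\,\nu_j(dz)$, so $v'$ has the required statistics.

Next, the definition of $\theta$ gives

$$
\theta^2\kappa^2=\frac{(1+s)\,c_-^2}{2(1+3s^2)},\qquad d_+c_-=2\theta q,\qquad d_-c_+=2\theta p.\tag{C.1}
$$

With $w=u-v$, Eq. (6) then yields

$$
\begin{aligned}
\sqrt2\,V_jf_-(w)&=\big(\ell_j(w)+j\theta\,\ell(w)^*\big)e_++\big(\sqrt n+O(|w|)\big)e_-,\\
\sqrt2\,V_jf_+(w)&=\big(\sqrt n+O(|w|)\big)e_+-\big(\ell_j(w)-j\theta\,\ell(w)^*\big)^*e_-.
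\end{aligned}
$$

In step 4, the squared moduli of the two error amplitudes therefore tend to $\frac12|\ell_j(u-v')\pm j\theta\,\ell(w)^*|^2$. All remainders, including the one in (15), are bounded by $n^{-1/2}$ times a polynomial in $|u|,|v|,|v'|$. By the parallelogram law and (12),

$$
\lim_{n\to\infty}C=\sum_{j=\pm1}(q+j\theta p)^2+2\theta^2\,\mathbb E|\ell(w)|^2
=2q^2+\frac{\theta^2\kappa^2}{2}\Big((1-s)^2+s^2(1+r_1)+1+r_2\Big).
$$

Finally,

$$
s^2r_1=s+(1+s^2)\frac{\theta s}{s-\theta},\qquad r_2=s+(1+s^2)\frac{\theta}{1-\theta s}.
$$

Substituting these expressions and using (C.1) gives $\lim C=2q^2+\lambda c_-^2$.

## Appendix D. Lower bound for two-way strategies

We begin with a classical inequality. Increments are written $\Delta\beta_j=\beta_j-\beta_{j-1}$, and similarly for other sequences.

**Lemma 3.** *Let $(X_j,\beta_j,\gamma_j)_{j=0}^m$ be a bounded martingale in $\mathbb R\times\mathbb C^2$ that starts at zero and satisfies $X_j\in\{j/m,-1\}$. Suppose that $\beta_j=p$ whenever $X_j=-1$, and that $\gamma_m=q$ whenever $X_m=1$. Then*

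$$
\sum_{j=1}^m\mathbb E\max\{|\Delta\beta_j|^2,|\Delta\gamma_j|^2\}\ \ge\ \frac{\mathbb E|\beta_m|^2+\mathbb E|\gamma_m|^2}{2}+\frac{q^2-p^2}{2}-2\zeta_m\Sigma,
$$

*where $\zeta_m=\sqrt{(1+\ln m)/m}$ and $\Sigma=\mathbb E|\gamma_m-q|^2=\mathbb E|\gamma_m|^2+q^2$.*

*Proof.* Let $\mathcal F_j$ be the filtration and put $S_j=\{X_j=j/m\}$. Since $X$ is a martingale, the events $S_j$ decrease. On $S_{j-1}$, the conditional probabilities of $S_j^c$ and of $S_m$ given $\mathcal F_{j-1}$ are $1/(m+j)$ and $(m+j-1)/(2m)$. We bound the maximum below by $|\Delta\beta_j|^2$ on $S_j$ and by $|\Delta\gamma_j|^2$ on $S_j^c$.

The variable $\beta_m-p$ vanishes outside $S_m$. On $S_{j-1}$, the Cauchy–Schwarz inequality therefore gives

$$
|\beta_{j-1}-p|^2\le\frac{m+j-1}{2m}\,\mathbb E\big[\,|\beta_m-p|^2\,\big|\,\mathcal F_{j-1}\big].
$$

On $S_j^c$ we have $\Delta\beta_j=p-\beta_{j-1}$, which vanishes outside $S_{j-1}$. Hence $\mathbb E\,1_{S_j^c}|\Delta\beta_j|^2\le(\mathbb E|\beta_m|^2+p^2)/(2m)$. Subtracting the sum of these bounds from $\sum_j\mathbb E|\Delta\beta_j|^2=\mathbb E|\beta_m|^2$, we get

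$$
\sum_j\mathbb E\,1_{S_j}|\Delta\beta_j|^2\ \ge\ \tfrac12\big(\mathbb E|\beta_m|^2-p^2\big).\tag{D.1}
$$

Next write $\gamma_j-q=(1-X_j)\tau_j$, with the convention $\tau_m=\tau_{m-1}$ on $S_m$. The martingale property gives $\mathbb E[(1-X_j)\Delta\tau_j|\mathcal F_{j-1}]=0$. It follows that $\mathbb E(1-X_j)|\tau_j|^2$ increases from $q^2$ at $j=0$ to $\Sigma/2$ at $j=m$, with increments $\mathbb E(1-X_j)|\Delta\tau_j|^2$.

On $S_j$ we have $\Delta\gamma_j=(1-X_j)\Delta\tau_j-\tau_{j-1}/m$ and $0\le1-X_j\le1$. The two terms satisfy

$$
\sum_j\mathbb E\,1_{S_j}(1-X_j)^2|\Delta\tau_j|^2\le\frac\Sigma2-q^2,\qquad
\sum_j\mathbb E\,1_{S_j}\frac{|\tau_{j-1}|^2}{m^2}\le\sum_j\frac{\Sigma}{2m(m-j+1)}\le\frac{\zeta_m^2\Sigma}{2}.
$$

Since $\zeta_m\le1$, Minkowski's inequality gives $\sum_j\mathbb E\,1_{S_j}|\Delta\gamma_j|^2\le\Sigma/2-q^2+2\zeta_m\Sigma$. Subtracting this from $\sum_j\mathbb E|\Delta\gamma_j|^2=\Sigma-q^2$, we get

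$$
\sum_j\mathbb E\,1_{S_j^c}|\Delta\gamma_j|^2\ \ge\ \tfrac12\Sigma-2\zeta_m\Sigma.\tag{D.2}
$$

Adding (D.1) and (D.2) proves the lemma. ∎

We now prove Eq. (18), for fixed $\mu$ and bounded cost.

**Step 1: the protocol tree.** A finite LOCC protocol defines a finite rooted tree. Each node $\nu$ carries a positive product operator $A_\nu\otimes B_\nu$, which is the sum of the operators of its children. The root carries the identity. When Bob moves, the children share the parent's $A_\nu$. When Alice moves, they share its $B_\nu$.

Each leaf $k$ carries a verdict $o_k\in\{+,-\}$. By adding one move for Bob, we may assume that $B_k=[b_k]$ has rank one. We discard zero operators and write

$$
a_\nu(u)=\langle u|A_\nu|u\rangle,\qquad b_k^i=\langle e_i|b_k\rangle,\qquad B_{ij}=\langle e_i|B|e_j\rangle.
$$

Set $F_k(u)=\langle b_k|f_-(u)\rangle$ if $o_k=+$, and $F_k(u)=\langle f_+(u)|b_k\rangle$ if $o_k=-$. Then $C=\sum_k\mathbb E_u\,a_k|F_k|^2$.

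For an affine function $F=z+\beta u+\gamma u^*$, define the seminorm $\|F\|_\circ^2=(|\beta|^2+|\gamma|^2)/2$. Eqs. (6) and (9), with $c_+>c_-$, give

$$
\begin{aligned}
\sum_k\mathbb E_u\,a_k\|F_k\|_\circ^2
&=\tfrac12\,{\rm tr}\,\bar M_+\big([pe_+-c_-e_0]+q^2[e_+]\big)+\tfrac12\,{\rm tr}\,\bar M_-\big([qe_-+c_+e_0]+p^2[e_-]\big)\\
&\ge p^2+q^2+\tfrac12c_-^2-o(1).
\end{aligned}\tag{D.3}
$$

It therefore suffices to prove that

$$
\mathcal S:=\sum_k\mathbb E_u\,a_k\big(|F_k|^2-\eta\|F_k\|_\circ^2\big)\ \ge\ \eta(q^2-p^2)-o(1).\tag{D.4}
$$

Each summand of $\mathcal S$ is nonnegative, by (11).

**Step 2: the martingale.** Let $\delta=n^{-1/4}$. Define the following linear functions of $B$:

$$
\omega_\pm=B_{\pm\pm}+\delta B_{00},\qquad w_+=\omega_+\ell(u)+c_-B_{+0}\,u,\qquad w_-=-\omega_-\ell(u)-c_+B_{0-}\,u^*.
$$

Evaluating them at $B_\nu$, we assign to the node $\nu$ the weight $a_\nu(u)(\omega_++\omega_-)/(2+2\delta)$ and the values

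$$
X=\frac{\omega_+-\omega_-}{\omega_++\omega_-},\qquad W=\frac{\sqrt n\,B_{+-}+w_++w_-}{\omega_++\omega_-}.
$$

Below each leaf $k$ we attach two terminal nodes $(k,\pm)$. They have weights $a_k(u)\omega_\pm/(2+2\delta)$ and values

$$
X=\pm1,\qquad W_{k,\pm}=\frac{\sqrt n\,B_{+-}\,1_{\{o_k=\pm\}}+w_\pm}{\omega_\pm}.
$$

If $\omega_\pm=0$, the numerator also vanishes and we omit that node.

For each $u$, the root has weight one and the weights are additive over children. They thus define a random path from the root to a terminal node. By linearity, $X$ and the three coefficients of $W=z+\beta u+\gamma u^*$ are martingales along this path. They start at zero, and their values at a given node do not depend on $u$. At a terminal node, $X=1$ implies $\gamma=q$, and $X=-1$ implies $\beta=p$. We write $W_{\rm end}$ for the terminal value of $W$, and $\mathbb E$ for the average over both $u$ and the path.

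**Step 3: comparison with the cost.** If $o_k=+$, direct substitution gives

$$
\sqrt{\omega_+}\,W_{k,+}=\frac{b_k^+}{\sqrt{\omega_+}}F_k+\frac{\delta|b_k^0|^2}{\sqrt{\omega_+}}\,\ell,\qquad
\sqrt{\omega_-}\,W_{k,-}=-\sqrt{\omega_-}\,\ell-c_+\frac{b_k^0(b_k^-)^*}{\sqrt{\omega_-}}\,u^*.
$$

If $o_k=-$, it gives

$$
\sqrt{\omega_-}\,W_{k,-}=\frac{(b_k^-)^*}{\sqrt{\omega_-}}F_k-\frac{\delta|b_k^0|^2}{\sqrt{\omega_-}}\,\ell,\qquad
\sqrt{\omega_+}\,W_{k,+}=\sqrt{\omega_+}\,\ell+c_-\frac{b_k^+(b_k^0)^*}{\sqrt{\omega_+}}\,u.
$$

In every case, $\sqrt{\omega_\pm}\,W_{k,\pm}$ equals $1_{\{o_k=\pm\}}\xi_kF_k$ plus a remainder. Here $|\xi_k|\le1$, with $\xi_k=0$ if the node $(k,o_k)$ was omitted. The remainder is a linear combination of $u$ and $u^*$ with coefficients $O(\epsilon_k)$, where

$$
\epsilon_k^2=\delta|b_k^0|^2+\delta^{-1}|b_k^{-o_k}|^2.
$$

Completeness of the measurement gives $\sum_ka_k|b_k^0|^2=1$. The sum $\sum_ka_k|b_k^{-o_k}|^2$ is at most $2$, and its mean is $O(1/n)$ by (8). The Cauchy–Schwarz inequality then yields

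$$
\mathbb E_u\,(1+|u|^2)\sum_ka_k\epsilon_k^2=O(\delta+\delta^{-1}n^{-1/2})=o(1).
$$

The constants do not depend on the size of the tree. Both $C$ and the sum in (D.3) are bounded, so the triangle inequality in the two corresponding seminorms gives

$$
(2+2\delta)\,\mathbb E\big(|W_{\rm end}(u)|^2-\eta\|W_{\rm end}\|_\circ^2\big)
=\sum_k|\xi_k|^2\,\mathbb E_u\,a_k\big(|F_k|^2-\eta\|F_k\|_\circ^2\big)+o(1)\ \le\ \mathcal S+o(1).\tag{D.5}
$$

**Step 4: the ladder.** Fix $n$ and an integer $m$. We modify the tree so that $X$ never jumps from strictly below a level $x=j/m$, $1\le j<m$, to strictly above it. This is a version of the protocol-splitting technique of [8, 15, 16].

The value of $X$ changes only at Bob's moves and at the final splitting. At these steps, the transition probabilities do not depend on $u$. Suppose that a node has $X<x$ and some of its children have $X>x$. Insert an intermediate node, visited with certainty on the way to those children and with probability $t$ on the way to any other child, duplicating subtrees as needed. Give the new node the conditional mean of $(X,W)$. Its value of $X$ exceeds $x$ when $t=0$ and is below $x$ when $t=1$, so some $t\in(0,1)$ makes it equal to $x$.

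We do this from the bottom of the tree upwards, and for one level at a time in increasing order. No jump across an earlier level is created, because the parent in question already lies at or above every earlier level. The modification preserves the martingale property and the joint law of $u$ and the terminal values. Every weight still has the form $\langle u|A|u\rangle$ with $A\ge0$.

Let $T_0=0$, and let $T_m$ be the end of the path. For $0<j<m$, let $T_j$ be the first time at which $X=j/m$, or the end of the path if there is no such time. These stopping times are nondecreasing. Denote the values at $T_j$ by $X_j$ and $W_j=z_j+\beta_ju+\gamma_ju^*$. By optional stopping, $(X_j,\beta_j,\gamma_j)$ satisfies the hypotheses of Lemma 3, for the filtration generated by $u$ and the path.

The affine function $W_j-W_{j-1}$ is determined by the node reached at time $T_j$. We may therefore apply (11) at each such node. Using the orthogonality of martingale increments, and then Lemma 3,

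$$
\begin{aligned}
\mathbb E|W_{\rm end}(u)|^2&=\sum_j\mathbb E|W_j(u)-W_{j-1}(u)|^2\ \ge\ \eta\sum_j\mathbb E\max\{|\Delta\beta_j|^2,|\Delta\gamma_j|^2\}\\
&\ge\ \eta\Big(\mathbb E\|W_{\rm end}\|_\circ^2+\frac{q^2-p^2}{2}-2\zeta_m\Sigma\Big).
\end{aligned}
$$

The terminal law does not depend on $m$, so we can let $m\to\infty$ at fixed $n$ and drop the last term. Together with (D.5), this proves (D.4). Adding $\eta$ times (D.3) gives Eq. (18). ∎
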